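# Piecewise Instance-Optimal Online Learning and the Law of the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The SMART policy of Banerjee, Bhatt and Yu has regret at most $\frac e{e-1}\min\{\mathrm{Reg}(\mathsf{FTL}),g(n)\}+1$, where $g$ is the regret bound of any worst-case algorithm. Its benchmark chooses between follow-the-leader (FTL) and that algorithm once, for the whole sequence. We extend the guarantee to an oracle that cuts the sequence into arbitrarily many segments in hindsight and chooses separately on each. This benchmark is never larger and can be polynomially smaller.

Our main theorem holds under the same hypotheses and contains the SMART bound as a special case. Easy segments are charged the regret that FTL accumulates on them. A hard segment of length $k$ is charged $O(\lambda\, g(\lceil k/\lambda\rceil)+\lambda)$ with $\lambda\approx\ln\ln k$, regardless of the horizon and the number of segments.

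We also determine the optimal competitive ratio against this oracle, including its leading constant, for every fixed number of experts. In binary prediction it is $(1+o(1))\sqrt{\pi\ln\ln n}$, whereas the ratio of SMART is $\Omega(n^{1/4})$.

## 1 Introduction

A sequence can be hard for FTL during a short burst and easy everywhere else. A guarantee that classifies the whole sequence as easy or hard misses this, as the following example shows.

**Example 1 (Binary prediction with a burst).** In round $t$ the learner predicts $a_t\in[0,1]$, sees a bit $y_t$, and loses $|a_t-y_t|$. Regret is measured against the best constant prediction. FTL predicts the majority bit so far, and $1/2$ at a tie. The minimax policy of Cover [2] for horizon $k$ has the same regret $g(k)\sim\sqrt{k/2\pi}$ on every sequence. With $c=\lceil\sqrt n\rceil$, consider
$$y^n=(01)^c\;1\;(10)^{\lfloor n/4\rfloor}\;11\cdots1 .$$
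FTL has regret $(c+1)/2$. SMART [1] switches permanently to Cover's policy during the first block, so it also has regret $\Omega(\sqrt n)$.

No fixed learning rate $\eta$ for Hedge does better. Write $p(x)=1/(1+e^{-\eta x})$. Each pair $01$ costs $p(0)-p(-1)$, each pair $10$ costs $p(2)-p(1)$, and the last block costs $\sum_{x=1}^{\Theta(n)}(1-p(x))$. The total is $\Omega(c)$ for $\eta\ge1$ and $\Omega(\eta n+\min\{n,1/\eta\})$ for $\eta\le1$.

Yet playing Cover's policy for $2c+1$ rounds, and FTL afterwards, gives regret $O(n^{1/4})$.

We want to match such schedules without knowing the number, positions or lengths of the bursts. We use the general setting of [1]. In each round the learner picks an action in $\mathcal A$ and then sees a loss $\ell_t:\mathcal A\to[0,1]$ from a fixed class. Randomized policies are charged their expected loss. Let $L_t^*=\min_a\sum_{s\le t}\ell_s(a)$, with minima assumed to exist. The regret $\mathrm{Reg}(\mathsf{ALG},\ell^n)$ is the total loss of $\mathsf{ALG}$ minus $L_n^*$.

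Let $f_t$ be the loss of FTL in round $t$, under any tie-breaking rule, and put
$$d_t=L_t^*-L_{t-1}^*,\qquad \sigma_t=f_t-d_t,\qquad \Sigma(I)=\sum_{t\in I}\sigma_t .$$
Since $0\le d_t\le f_t$, we have $\sigma_t\in[0,1]$. Moreover, $\sigma_t$ is known after round $t$, and $\Sigma([n])=\mathrm{Reg}(\mathsf{FTL},\ell^n)$. This is the monotone regret trace of [1].

We are also given a policy $\mathsf{ALG_{WC}}$ whose regret over any horizon $k$ is at most $g(k)$, where $g$ is nondecreasing and $g(0)=0$.

**Definition 1 (Piecewise instance optimality).** For a price function $h$, let
$$\mathrm{OPT}_h(\ell^n)=\min_{\mathcal P}\sum_{I\in\mathcal P}\min\{\Sigma(I),\,h(|I|)\},$$
where $\mathcal P$ ranges over all partitions of $[n]$ into intervals. A policy is *piecewise $\gamma$-competitive* if its regret is at most $\gamma\,\mathrm{OPT}_g(\ell^n)$ for every $\ell^n$. We write $\gamma_n^*$ for the infimum of the achievable $\gamma$.

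The one-interval partition gives $\mathrm{OPT}_g\le\min\{\mathrm{Reg}(\mathsf{FTL}),g(n)\}$, which is the benchmark of [1].

We may assume that $g$ is subadditive. Indeed, restarting $\mathsf{ALG_{WC}}$ achieves the bound $\min\{\sum_i g(k_i):\sum_ik_i=k\}$, and this replacement leaves $\mathrm{OPT}_g$ unchanged. We exclude the trivial case $g(1)=0$.

### 1.1 Our Contributions

Throughout, $C$ denotes an absolute constant, $\delta\in(0,1]$ is a parameter, and
$$\lambda(k)=\ln\big(3\ln(3k)/\delta\big).$$

**Theorem (see Theorem 1 and Corollary 1).** *For every online learning problem and every $\mathsf{ALG_{WC}}$, there is a black-box policy with*
$$\mathrm{Reg}\le\Big(\frac e{e-1}+\delta\Big)\min\{\mathrm{OPT}_h(\ell^n),\,g(n)\}+1,\qquad h(k)\le C\lambda(k)\big(1+g(\lceil k/\lambda(k)\rceil)\big).$$

This replaces $\mathrm{Reg}(\mathsf{FTL})$ in [1, Theorem 2] by $\mathrm{OPT}_h$, which never exceeds it. Another choice of parameters in Theorem 1 recovers that theorem exactly. In Example 1 the regret falls from order $\sqrt n$ to $O(n^{1/4}\sqrt{\ln\ln n})$.

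The iterated logarithm is necessary, and for experts we find its exact coefficient.

**Theorem (see Theorems 2 and 4).** *For prediction with a fixed number $m\ge2$ of experts and $g(k)\sim\kappa\sqrt k$,*
$$\gamma_n^*=(1+o(1))\,\frac{1-1/m}{\kappa}\sqrt{2\ln\ln n}.$$
*For binary prediction with Cover's policy, $\gamma_n^*\sim\sqrt{\pi\ln\ln n}$.*

Finally, Theorem 3 needs neither $n$ nor $g$. It charges a hard segment according to the regret that $\mathsf{ALG_{WC}}$ actually incurs within it, plus an overhead that also has a small-loss form.

### 1.2 Related work

The closest work is that of Banerjee, Bhatt and Yu [1]. We take from it the regret trace and the reduction to a rent-or-buy problem. FlipFlop [3] is constant-competitive with FTL while keeping the guarantee of AdaHedge. Koolen, van Erven and Grünwald [4] compete, up to polylogarithmic factors, with the best fixed rate of Hedge in a large range. All these benchmarks make one choice for the entire sequence.

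Strongly adaptive methods [5] give a guarantee on every interval, but their overhead is at least of order $\sqrt{|I|}$ on easy intervals too. The methods of [6–9] make one designated policy almost free to follow. They pay factors that depend logarithmically on the horizon to follow the others.

Rent-or-buy with several lease lengths is Meyerson's parking permit problem [10]. Its randomized ratio is $\Theta(\log K)$ for $K$ lease types, which suggests a ratio of order $\ln\ln n$ here. Our multiplicative purchase rule comes from that work and from the primal-dual treatment of ski rental [11]. We combine it with memoryless lease lengths. This lowers the exponent of $\ln\ln n$ for power-law $g$ and gives the sharp constant in binary prediction.

Section 4 builds on the Prod update [12, 8] and on multi-scale weights [13]. The covering argument in our converse is a discrete version of the idea behind the exact Hausdorff measure of the Brownian zero set, due to Taylor and Wendel [14].

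## 2 Piecewise Instance Optimality: Achievability via LEASE

A *run* is an interval on which the learner plays a fresh copy of $\mathsf{ALG_{WC}}$ tuned to the interval's length. Outside runs it plays FTL on the **entire** history.

**Lemma 1 (Regret with many switches).** *If the runs are $J_1,J_2,\dots$, then*
$$\mathrm{Reg}\le\sum_{t\notin\bigcup_i J_i}\sigma_t+\sum_i g(|J_i|).$$

*Proof.* The regret is $\sum_t(\ell_t(a_t)-d_t)$, and each FTL round contributes $\sigma_t$. For an interval $J=(s,t]$,
$$\sum_{i\in J}d_i=L_t^*-L_s^*\ge\min_a\sum_{i\in J}\ell_i(a).\tag{1}$$
Hence a run $J$ contributes at most $\mathrm{Reg}(\mathsf{ALG_{WC}},\ell_J)\le g(|J|)$. ∎

Thus the learner can either pay rent $\sigma_t$ or lease $k$ rounds of protection at price $g(k)$.

Our policy uses a countable family of *types*. Type $j$ has a time scale $T_j\in(0,\infty]$ and a *seed* $\varepsilon_j>0$, with $\varepsilon=\sum_j\varepsilon_j<\infty$. With $\xi$ a standard exponential variable, its price is
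$$c_j=1+\mathbb E\,g(\lfloor T_j\xi\rfloor)\quad\text{if }T_j<\infty,\qquad c_j=g(n)\quad\text{if }T_j=\infty .$$

> **Algorithm 1 (LEASE).** Start with FTL and with $x_j=0$ for all $j$. After each round $t$:
>
> 1. Put $x_j(u)=(x_j+\varepsilon_j)e^{u/c_j}-\varepsilon_j$ and $X(u)=\sum_jx_j(u)$. Let $z_t$ be the largest $u\in[0,\sigma_t]$ with $X(u)\le1$, and let $b_{t,j}=x_j(z_t)-x_j(0)$.
> 2. If round $t$ was an FTL round, select type $j$ with probability $b_{t,j}/(1-X(0))$, and no type with the remaining probability. If $j$ is selected, draw a fresh $\xi$ and start a run of length $\min\{\lfloor T_j\xi\rfloor,n-t\}$, which may be zero.
> 3. Set $x_j\leftarrow e^{-1/T_j}x_j(z_t)$ for all $j$.

The numbers $x_j$, $z_t$ and $b_{t,j}$ depend only on the losses. We will see that $x_j$ is the probability of being in a run of type $j$.

**Theorem 1 (Regret of LEASE).** *For every loss sequence,*
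$$\mathrm{Reg}(\mathsf{LEASE},\ell^n)\le(1+\varepsilon)\,\mathrm{OPT}_h(\ell^n)+1,\qquad h(k)=\inf_j\;c_j\ln\Big(1+\frac{e^{k/T_j}}{\varepsilon_j}\Big).$$
*The additive $1$ is absent if every $T_j$ is finite.*

**Remark 1 (SMART as a special case).** Take a single type with $T=\infty$ and $\varepsilon=1/(e-1)$. Then $h\equiv g(n)$, and the bound becomes $\frac e{e-1}\min\{\mathrm{Reg}(\mathsf{FTL}),g(n)\}+1$.

To cover all time scales, define the *standard types*
$$T_j=\exp\Big(\frac j{\ln(j+2)}\Big),\qquad \varepsilon_j=\frac{\delta}{\log_2(j+1)}-\frac{\delta}{\log_2(j+2)},\qquad j\ge1 .$$
Their seeds sum to $\delta$. We have $2<T_1<3$, and the ratios $T_{j+1}/T_j$ lie in $(1,3)$ and tend to $1$. Write $\Lambda_j=\ln(1+1/\varepsilon_j)$. Since $\varepsilon_j\asymp\delta/(j\ln^2(j+2))$ and $\ln j\sim\ln\ln T_j$,
$$\Lambda_j\le C\lambda(T_j),\qquad\text{and}\qquad \Lambda_j\sim\ln\ln T_j\ \text{ for fixed }\delta.\tag{2}$$

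**Corollary 1 (Price of a hard segment).** *With the standard types, $\mathrm{Reg}\le(1+\delta)\mathrm{OPT}_h$, where $h$ satisfies the following.*

1. *For every $k\ge1$, $\;h(k)\le C\lambda(k)\big(1+g(\lceil k/\lambda(k)\rceil)\big)$.*
2. *If $g(k)\le(\kappa+o(1))k^\alpha$ with $0<\alpha<1$, then for fixed $\delta$,*
$$h(k)\le(1+o(1))\,\frac{\Gamma(1+\alpha)}{\alpha^\alpha(1-\alpha)^{1-\alpha}}\;\kappa k^\alpha(\ln\ln k)^{1-\alpha}.$$

*If the type of Remark 1 is added, then with the same $h$,*
$$\mathrm{Reg}\le\Big(\frac e{e-1}+\delta\Big)\min\{\mathrm{OPT}_h,\,g(n)\}+1 .$$

The price depends on $\delta$ only logarithmically. For example, $\delta=\min\{1,1/g(n)\}$ makes the last factor exactly $e/(e-1)$, with additive term $2$.

### 2.1 The Reduction in Binary Prediction

In binary prediction, $\sigma_t=1/2$ if the two bits are tied before round $t$, and $\sigma_t=0$ otherwise. The oracle therefore covers the ties by intervals. It pays about $\sqrt{|I|/2\pi}$ per interval and $1/2$ per uncovered tie.

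For $\alpha=1/2$, the constant in Corollary 1 is $2\Gamma(3/2)=\sqrt\pi$. Hence
$$\max_{1\le k\le n}\frac{h(k)}{g(k)}\le(1+o(1))\sqrt{\pi\ln\ln n}.$$
Letting $\delta$ tend to zero slowly gives the following.

**Corollary 2.** *In binary prediction, LEASE with Cover's policy is piecewise $(1+o(1))\sqrt{\pi\ln\ln n}$-competitive.*

### 2.2 Proofs in the General Setting

We show that the numbers $z_t$ form a new regret trace, and that this trace grows slowly on every interval.

**Lemma 2.** *$\mathrm{Reg}(\mathsf{LEASE},\ell^n)\le(1+\varepsilon)\sum_tz_t+1$. The additive $1$ is absent if every $T_j$ is finite.*

*Proof.* We claim that $x_j$, at the start of round $t$, is the probability that round $t$ lies in a run of type $j$. Suppose this holds for all earlier rounds. Then type $j$ is selected after round $s<t$ with unconditional probability $b_{s,j}$. That run includes round $t$ with probability $e^{-(t-s)/T_j}$. By step 3, $\sum_{s<t}b_{s,j}e^{-(t-s)/T_j}=x_j$, which proves the claim.

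The expected rent in round $t$ is therefore $(1-X(0))\sigma_t$. Either $z_t=\sigma_t$ or $X(z_t)=1$. Since $X$ is increasing and $\sigma_t\le1$,
$$(1-X(0))\sigma_t=(1-X(z_t))z_t+\sigma_t\sum_jb_{t,j}\le\int_0^{z_t}(1-X(u))\,du+\sum_jb_{t,j}.$$
A run has expected price at most $c_j-1$ if $T_j<\infty$, and at most $c_j$ otherwise. Also $c_jx_j'(u)=x_j(u)+\varepsilon_j$, so
$$\sum_jc_jb_{t,j}=\int_0^{z_t}(X(u)+\varepsilon)\,du .$$
The expected rent and purchases of round $t$ thus total at most
$$(1+\varepsilon)z_t+\sum_{j:\,T_j=\infty}b_{t,j}.$$
Types with $T_j=\infty$ never decay, so the last term sums over $t$ to at most $1$. Now apply Lemma 1. ∎

**Lemma 3.** *For every interval $I$, $\;\sum_{t\in I}z_t\le\min\{\Sigma(I),h(|I|)\}$.*

*Proof.* The first bound follows from $z_t\le\sigma_t$. For the second, one round maps $x_j$ to
$$e^{-1/T_j}\big(x_je^{z_t/c_j}+\varepsilon_j(e^{z_t/c_j}-1)\big).$$
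Let $z$ be the sum of the $z_t$ over the first $k$ rounds of $I$. Induction on $k$, starting from $x_j\ge0$, shows that after these rounds
$$x_j\ge e^{-k/T_j}\,\varepsilon_j\,(e^{z/c_j}-1).$$
Take $k=|I|$, use $x_j\le1$, and solve for $z$. ∎

*Proof of Theorem 1.* Sum Lemma 3 over any partition and apply Lemma 2. ∎

*Proof of Corollary 1.* For every $j$ we have $h(k)\le c_j(k/T_j+\Lambda_j)$.

For part 1, let $r=\lceil k/\lambda(k)\rceil$ and choose $T_j\in[r,3r]$. Subadditivity gives $c_j\le1+g(r)\,\mathbb E\lceil3\xi\rceil\le1+4g(r)$. By (2), $k/T_j+\Lambda_j\le C\lambda(k)$.

For part 2, $\mathbb E\xi^\alpha=\Gamma(1+\alpha)$ gives $c_j\le(\kappa\Gamma(1+\alpha)+o(1))T_j^\alpha$. Choose $T_j\sim\frac{1-\alpha}\alpha\cdot\frac k{\ln\ln k}$. By (2), $k/T_j+\Lambda_j\sim(\ln\ln k)/(1-\alpha)$. Multiplying the two estimates proves the claim.

Adding the type of Remark 1 replaces $h$ by $\min\{h,g(n)\}$ and raises the total seed to $\delta+1/(e-1)$. This gives the last statement. ∎

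## 3 Piecewise Instance Optimality: Converse

In the experts problem, $\mathcal A$ is the probability simplex in $\mathbb R^m$, and losses are linear with coefficients in $[0,1]$. The next bound applies to all policies, including those that know $n$.

**Theorem 2 (Lower bound on the piecewise ratio).** *Fix $m\ge2$, and suppose $g(k)\le(\kappa+o(1))\sqrt k$ with $\kappa>0$. If for each $n$ some policy satisfies $\mathrm{Reg}\le\gamma_n\mathrm{OPT}_g+o(\sqrt n)$ uniformly over sequences, then*
$$\gamma_n\ge(1-o(1))\,\frac{1-1/m}\kappa\sqrt{2\ln\ln n}.$$
*For $m=2$, this holds already in binary prediction.*

With $m=2$ and $\kappa=1/\sqrt{2\pi}$, the bound is $(1-o(1))\sqrt{\pi\ln\ln n}$. So Corollary 2 is optimal, including its constant.

The proof drives the losses by a random walk, so that all policies have the same expected regret. This regret is proportional to the expected maximum of the walk. After almost every new record, the walk rises by about $\sqrt{2k\ln\ln n}$ within some later window of length $k$. The oracle sees these windows in hindsight and pays only $g(k)$ for each. The details are in Appendix B.

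## 4 Piecewise Guarantees with Realized Regret and Small Losses

LEASE pays the worst-case price for every run. By observing how the runs actually perform, we can obtain data-dependent prices.

In the next theorem, $\mathsf{ALG_{WC}}$ is any policy that needs no horizon, and no regret bound for it is assumed. For an interval $I$, define
$$G(I)=\max_{J\subseteq I}\mathrm{Reg}(\mathsf{ALG_{WC}},\ell_J),\qquad K(I)=1+G(I)+\min_a\sum_{t\in I}\ell_t(a).$$
Here $J$ ranges over subintervals, and the empty one has regret $0$.

**Theorem 3 (Data-dependent prices).** *There is a policy, knowing neither $n$ nor $g$, such that for all $n$ and $\ell^n$,*
$$\mathrm{Reg}\le(1+2\delta)\min_{\mathcal P}\sum_{I\in\mathcal P}\min\{\Sigma(I),\;G(I)+E(I)\}.$$
*The overhead satisfies both*
$$E(I)\le(1+o(1))\sqrt{2|I|\ln\ln|I|}\qquad\text{and}\qquad E(I)\le C\Big(\sqrt{K(I)\lambda(K(I))}+\lambda(K(I))\Big).$$
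*The first estimate is for fixed $\delta$ and $|I|\to\infty$, uniformly over problems and sequences.*

A worst-case bound gives $G(I)\le g(|I|)$. The piecewise ratio is therefore bounded whenever $g(k)=\Omega(\sqrt{k\ln\ln k})$. Likewise, a monotone small-loss bound for $\mathsf{ALG_{WC}}$ bounds $G(I)$ in terms of the best loss on $I$ alone.

The policy uses the standard types, with rates $\eta_j=1/T_j<1/2$. For each $s,j\ge1$ it has a *helper* policy $(s,j)$, active from round $s+1$, whose loss in round $t$ is $u_{s,j,t}$. For Theorem 3, this helper is $\mathsf{ALG_{WC}}$ started afresh in round $s+1$.

> **Algorithm 2 (BLEND).** Start with $Z_0=H_0=0$ and no weights. In round $t$:
>
> 1. Play each helper $(s,j)$, $s<t$, with probability $w_{s,j}$. Play FTL with the remaining probability.
> 2. Observe $\ell_t$. For a trial value $z\in[0,f_t]$, put $x_{s,j}=z-u_{s,j,t}$ and $y=f_t-z$, and define
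> $$Z_t=Z_{t-1}+z-d_t,\qquad H_t=\max\{H_{t-1},Z_t\},$$
> $$w'_{s,j}=w_{s,j}\big(1+\eta_jx_{s,j}-\eta_j^2x_{s,j}^+\,y\big)\quad(s<t),\qquad w'_{t,j}=\varepsilon_j\eta_j(H_t-H_{t-1}).$$
> 3. Use the largest $z$, denoted $z_t$, for which the weights $w'$ sum to at most $1$. Set $w\leftarrow w'$.

With different helpers, the same policy matches Theorem 2 for every $m$.

**Theorem 4 (Optimal ratio for experts).** *Fix $m\ge2$ and $\delta$. There is a horizon-free policy for $m$ experts with $\mathrm{Reg}\le(1+2\delta)\mathrm{OPT}_h$, where $h$ is finite and*
$$h(k)\le\Big(1-\frac1m+o(1)\Big)\sqrt{2k\ln\ln k}.$$
*Consequently, if $g(k)\sim\kappa\sqrt k$, then $\gamma_n^*\sim\frac{1-1/m}\kappa\sqrt{2\ln\ln n}$.*

Both theorems are proved in Appendix A.

## 5 Conclusion

The choice between FTL and a worst-case policy can be made separately on every segment of a sequence. The cost of this freedom is governed by an iterated logarithm of the segment length, and for experts we have determined its leading constant.

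Our improvement of the general theorem of [1] is in the benchmark: Theorem 1 does not lower the constant $e/(e-1)$ for the one-segment oracle. Two questions remain open. We have not proved that the factor $(\ln\ln n)^{1-\alpha}$ is necessary for rates $k^\alpha$ with $\alpha<1/2$. Also, keeping the SMART guarantee in Corollary 1 multiplies our piecewise bound by about $e/(e-1)$, and we do not know the best simultaneous constants.

## Appendix A: Omitted proofs from Section 4

Write $\Delta H_t=H_t-H_{t-1}$ and $H(I)=\sum_{t\in I}\Delta H_t$.

**Lemma 4.** *For any helpers, BLEND is well defined and satisfies*
$$z_t\ge\min\{d_t,\inf_{s<t,\,j}u_{s,j,t}\},\qquad \Delta H_t\le\sigma_t,\qquad \mathrm{Reg}\le(1+2\delta)H_n .$$

*Proof.* All update factors lie in $[1/2,3/2]$. So the weights are nonnegative, and their new sum is continuous in $z$. At $z=\min\{d_t,\inf u_{s,j,t}\}\in[0,f_t]$, no weight increases and $\Delta H_t=0$. This value is feasible, so $z_t$ exists and satisfies the first inequality. The second follows from $Z_t-Z_{t-1}\le f_t-d_t$.

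For the third, fix a round. Sums below range over its active helpers, and $W=\sum w$. If $y>0$, maximality of $z_t$ forces the new weights to sum to $1$. In that case $1-W\le\sum w\eta x^++\delta\Delta H_t$. Since $0\le y\le1$, in every case
$$(1-W)y\le\sum w\eta x^+y+\delta\Delta H_t .$$
The nonnegative potential $F=\sum w/\eta$ starts at $0$ and changes by
$$\Delta F=\sum w(x-\eta x^+y)+\delta\Delta H_t.$$
The learner's loss in this round is
$$(1-W)f_t+\sum wu=z_t+(1-W)y-\sum wx\le z_t-\Delta F+2\delta\Delta H_t .$$
Summing over rounds gives $\mathrm{Reg}\le Z_n+2\delta H_n\le(1+2\delta)H_n$. ∎

For a given helper and round, put $v=x^2+2x^+y$. Then
$$v\le(f_t-u)^2\ \text{ if }x\ge0,\qquad v=(u-z_t)^2\ \text{ if }x<0.\tag{3}$$
In particular $v\le1$. Since $x+y\le1$ and $|x|\le1$, we also have $v\le2|x|\le2(z_t+u)=2x+4u$. Finally,
$$\ln(1+\eta x-\eta^2x^+y)\ge\eta x-\frac{\eta^2v}{2(1-\eta)}.\tag{4}$$
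For $x\ge0$, this follows from $\ln(1+a)\ge a-a^2/2$ with $a=\eta x(1-\eta y)\le\eta x$. For $x<0$, it follows from $\ln(1-a)\ge-a-a^2/(2(1-a))$ with $a=\eta|x|$.

**Lemma 5.** *Fix an interval $I$, a type $j$ and $G\ge0$. Suppose that $\sum_{i=s+1}^t(u_{s,j,i}-d_i)\le G$ for all $s\le t$ in $I$.*

*(a) If $v\le\beta^2$ for all helpers of type $j$ throughout $I$, then*
$$H(I)\le G+1+\frac{\beta^2|I|}{2(T_j-1)}+T_j\Lambda_j .$$

*(b) If $T_j\ge4$ and $\sum_{i=s+1}^tu_{s,j,i}\le K$ for all $s\le t$ in $I$, then*
$$H(I)\le G+1+\frac{8K}{T_j}+2T_j\Lambda_j .$$

*Proof.* Assume $D=H(I)>0$, and let $t$ be the last round of $I$ with $\Delta H_t>0$. Take any $s\in I$ with $\Delta H_s>0$. Then $Z_s=H_s$ and $Z_t=H_t$, so
$$\sum_{i=s+1}^t(z_i-u_{s,j,i})\ge H_t-H_s-G .$$
Write $\eta=\eta_j$. By (4), from its creation to the end of round $t$, the weight $w_{s,j}$ is multiplied by at least $\exp(\rho(H_t-H_s-G)-A)$, with the following constants:

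- In case (a), $\rho=\eta$ and $A=\eta^2\beta^2|I|/(2(1-\eta))$.
- In case (b), $v\le2x+4u$ gives $\rho=\eta(1-2\eta)\ge\eta/2$ and $A=4\eta^2K$.

The initial weight is at least $\varepsilon_j\rho\,\Delta H_s$. The weights sum to at most $1$, and $\Delta H_s\le1$. Therefore
$$1\ge\varepsilon_je^{-\rho G-A}\sum_{s\in I}\rho\,\Delta H_s\,e^{\rho(H_t-H_s)}\ge\varepsilon_je^{-\rho(G+1)-A}\int_0^D\rho e^{\rho r}\,dr .$$
The integral equals $e^{\rho D}-1$, so $D\le G+1+(A+\Lambda_j)/\rho$. Substituting $\rho$ and $A$ proves both parts. ∎

### A.1 Proof of Theorem 3

By (1), Lemma 5 applies with $G=G(I)$, $\beta=1$ and $K=K(I)$.

In part (a), choose $T_j\sim\sqrt{|I|/(2\ln\ln|I|)}$. In part (b), choose $T_j\in[r,3r]$ with $r=4+\sqrt{K/\lambda(K)}$. By (2), these choices give $H(I)\le G(I)+E(I)$ with the two stated estimates.

Lemma 4 gives $H(I)\le\Sigma(I)$ and $\mathrm{Reg}\le(1+2\delta)\sum_{I\in\mathcal P}H(I)$ for every partition $\mathcal P$. ∎

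### A.2 Proof of Theorem 4

Let helper $(s,j)$ be Hedge on the entire history, with uniform prior and rate $\theta_j=1/(T_j\sqrt{\ln(j+2)})$. Write $L_t(i)$ for the cumulative loss of expert $i$. The potential
$$\Phi_t=-\frac1{\theta_j}\ln\Big(\frac1m\sum_ie^{-\theta_jL_t(i)}\Big)$$
lies in $[L_t^*,L_t^*+(\ln m)/\theta_j]$. Hoeffding's lemma gives $u_{s,j,t}\le\Phi_t-\Phi_{t-1}+\theta_j/8$. So on an interval of length $k$, Lemma 5 applies with
$$G=\frac{\theta_jk}8+\frac{\ln m}{\theta_j}.$$

We claim that $\beta=1-e^{-\theta_j}/m$ is admissible. Every helper puts mass at least $1/m$ on each current leader. Hence the losses of two helpers, or of a helper and FTL, differ by at most $1-1/m$.

Next, let $i$ be a leader after round $t$. Then $d_t\ge\ell_t(i)$ and $L_{t-1}(i)\le L_{t-1}^*+1$. A helper of type $j$ thus puts mass at least $e^{-\theta_j}/m$ on $i$ in round $t$, which gives $u_{s,j,t}-d_t\le\beta$. The lower bound on $z_t$ in Lemma 4 now yields $u_{s,j,t}-z_t\le\beta$. By (3), $v\le\beta^2$, as claimed.

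Choose $T_j\sim(1-1/m)\sqrt{k/(2\ln\ln k)}$. Then $\ln j\sim\ln\ln k$, so $\theta_j=\Theta(k^{-1/2})$. Hence $G=O(\sqrt k\ln m)$ and $\beta\to1-1/m$. Lemma 5(a) and (2) give
$$H(I)\le\Big(1-\frac1m+o(1)\Big)\sqrt{2k\ln\ln k}.$$
Lemma 4 then proves the regret bound.

It follows that $\gamma_n^*\le(1+2\delta)\max_{1\le k\le n}h(k)/g(k)$ for every $\delta$. Together with Theorem 2, this gives the asymptotics of $\gamma_n^*$. ∎

## Appendix B: Proof of Theorem 2

Let $S_t=\omega_1+\dots+\omega_t$ be a simple symmetric random walk, defined for all $t\ge0$. Put $M_t=\max_{0\le s\le t}S_s$ and $\tau_j=\min\{t:S_t=j\}$. By the reflection principle, $\mathbb EM_n\sim\sqrt{2n/\pi}$. Fix $\zeta\in(0,1)$ and set $a_n=(1-\zeta)\sqrt{2\ln\ln n}$. We use the following lemma, proved in Section B.1.

**Lemma 6.** *With probability $1-O(1/\ln n)$, some integer $k\in[n^{1/8},n^{1/4}]$ has $S_k\ge a_n\sqrt k$.*

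**The losses.** In round $t$, *designate* expert $1+(M_{t-1}\bmod m)$. If $\omega_t=1$, it loses $1$ and all others lose $0$. If $\omega_t=-1$, it loses $0$ and all others lose $1$. For $m=2$ this is binary prediction.

Subtract from every expert the common loss of the undesignated experts. This changes no regret. The designated expert now loses $\omega_t$, and the others lose $0$. If $M_t=qm+r$ with $0\le r<m$, the cumulative losses are:

- $q+1$ for experts $1,\dots,r$;
- $q-(M_t-S_t)$ for expert $r+1$;
- $q$ for the remaining experts.

Every policy has expected shifted loss zero. Hence
$$\mathbb E\,\mathrm{Reg}=\mathbb E\big[M_n-S_n-\lfloor M_n/m\rfloor\big]\ge\Big(1-\frac1m\Big)\mathbb EM_n.\tag{5}$$

If $S_{t-1}<M_{t-1}$, the designated expert leads by at least $1$, so $\sigma_t=0$. Therefore $\Sigma((\tau_j,\tau_{j+1}])\le D_j$, where $D_j$ counts the visits to $j$ during $[\tau_j,\tau_{j+1})$. This variable is geometric with parameter $1/2$, so $\mathbb ED_j^2=6$.

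**The partition.** Call level $j$ *good* if $S_{\tau_j+k}-j\ge a_n\sqrt k$ for some integer $k\in[n^{1/8},n^{1/4}]$. Start at $j=0$ and repeat the following while $\tau_j<n$, truncating intervals at $n$.

- If $j$ is good with witness $k$, let $j'=S_{\tau_j+k}$. The interval $(\tau_j,\tau_{j'}]$ has length at most $k$. Charge it $g(k)\le(\kappa+o(1))(j'-j)/a_n$ and move to level $j'$.
- Otherwise, charge $(\tau_j,\tau_{j+1}]$ its FTL regret, which is at most $D_j$, and move to level $j+1$.

The increments $j'-j$ sum to at most $M_n+n^{1/4}$. By the strong Markov property, Cauchy–Schwarz and Lemma 6, the charges of the second kind have total expectation at most
$$\sum_{j\ge0}\mathbb P(\tau_j<n)\,\mathbb E\big[D_0\mathbf 1\{0\text{ is not good}\}\big]\le(\mathbb EM_n+1)\cdot O\Big(\frac1{\sqrt{\ln n}}\Big).$$
Consequently,
$$\mathbb E\,\mathrm{OPT}_g\le(\kappa+o(1))\,\frac{\mathbb EM_n}{a_n}.\tag{6}$$

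Take expectations in the assumed guarantee and apply (5) and (6). This gives $\gamma_n\ge(1-o(1))(1-1/m)a_n/\kappa$. Since $\zeta$ was arbitrary, the theorem follows. ∎

### B.1 Proof of Lemma 6

We use the binomial tail estimate [15, Chapter VII]: if $x\to\infty$ and $x=o(r^{1/6})$, then
$$\mathbb P(S_r\ge x\sqrt r)\sim\frac{e^{-x^2/2}}{x\sqrt{2\pi}}.$$

Let $b=1-\zeta/2$, and fix an integer $R\ge2$ with $b\sqrt{1-1/R}-\sqrt{2/R}\ge1-\zeta$. There are $\Theta(\ln n)$ powers $k$ of $R$ in $[n^{1/8},n^{1/4}]$. For these $k$, the events
$$S_k-S_{k/R}\ge b\sqrt{2(k-k/R)\ln\ln n}$$
are independent, and each has probability $(\ln n)^{-b^2+o(1)}$, uniformly in $k$. The probability that none occurs is at most $\exp(-(\ln n)^{1-b^2-o(1)})=O(1/\ln n)$.

By Hoeffding's inequality, each event $S_{k/R}<-2\sqrt{(k/R)\ln\ln n}$ has probability at most $(\ln n)^{-2}$. Their union has probability $O(1/\ln n)$.

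Outside these two exceptional events, some $k$ satisfies
$$S_k\ge\Big(b\sqrt{1-1/R}-\sqrt{2/R}\Big)\sqrt{2k\ln\ln n}\ge a_n\sqrt k .\qquad∎$$
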